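\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\epsilon}
\newcommand{\oM}{\overline M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dom}{Dom}

\title{Null-controllability for the plate equation\\ with localized structural damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta$ be the positive Dirichlet Laplacian on a smooth, bounded, connected domain in $\bR^d$. We study the hinged plate
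$$u_{tt}+\Delta^2u-\dv(a(x)\nabla u_t)=\chi_\Omega f,$$
where $a\in C^1(\bR^d)$ satisfies $0\le a<2$ and may vanish on most of the plate. We prove null controllability in every time $T>0$ whenever $\Omega$ is nonempty and open and $\Omega\cup\{a>0\}$ satisfies the geometric control condition. Thus passive damping can meet the geometric condition in place of the control. For instance, if $a>0$ along the edge, then the plate is null controllable from every nonempty open set. Our second result concerns the damping $\rho\Delta^\alpha u_t$ at the endpoint $\alpha=1/2$ of the range known in general domains. Here we prove null controllability from every nonempty open set in large time. On the disc, neither the geometric condition in the first result nor the restriction on the time in the second can be dropped. Both results rest on an observability criterion for contraction semigroups which uses neither eigenfunctions nor analyticity.
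\end{abstract}

\section{Introduction}

Let $M\subset\bR^d$, $d\ge1$, be a bounded, connected open set with $C^\infty$ boundary and inward unit normal $n$. Let $\Delta=-\sum\pa_{x_j}^2$, with domain $H^2(M)\cap H^1_0(M)$, and put $X^s=\Dom(\Delta^{s/2})$. For a nonempty, relatively open set $\Omega\subset\oM$, consider
\begin{align}
u_{tt}+\Delta^2u+Bu_t&=\chi_\Omega(x)f(x,t),&&x\in M,\ t>0,\label{plate}\\
u=\Delta u&=0,&&x\in\pa M,\ t>0,\\
u(x,0)=u^0(x),\quad u_t(x,0)&=u^1(x),&&x\in M,\label{init}
\end{align}
where $B\ge0$ is the damping operator. We call the system \emph{null controllable in time $T$} if there is a constant $C$ with the following property. For all $(u^0,u^1)\in X^2\times X^0$, some $f$ gives $u(\cdot,T)=u_t(\cdot,T)=0$ and satisfies
$$\|f\|_{L^2(\Omega\times(0,T))}\le C\big(\|\Delta u^0\|_{L^2(M)}+\|u^1\|_{L^2(M)}\big).$$

In general domains, two mechanisms are known to give null controllability. For $B=0$ it is propagation, and one asks that every ray of geometric optics meet $\Omega$ \cite{Le}. For the structural damping $B=\rho\Delta$ of Chen and Russell \cite{CR}, and more generally for $B=\rho\Delta^\alpha$ with $1/2<\alpha<3/2$, it is dissipation, and $\Omega$ is arbitrary \cite{Mi1}. For the beam, Avdonin, Edward and Ivanov \cite{AEI} covered all $\alpha\in[0,3/2)$, but on an interval every ray meets every open set. In higher dimensions one is led to ask how much damping a plate needs before the position of the actuator ceases to matter. One can reduce the damping by shrinking its support or by lowering its order. We treat both cases.

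First, we consider localized structural damping,
\begin{equation}\label{Ba}
B=B_a=-\dv(a\nabla\,\cdot\,),\qquad a\in C^1(\bR^d),\quad 0\le a<2 .
\end{equation}
The bound $a<2$ says that the damping is below critical; it corresponds to the case $\rho<2$ in \cite{AEI}.

By a \emph{ray} we mean a Lipschitz curve $x(t)$ in $\oM$ with $|\dot x|=1$ a.e.\ and $\ddot x=n(x)\varpi$, where $\varpi$ is a nonnegative measure carried by $\{t:x(t)\in\pa M\}$. A ray is straight inside $M$, is reflected specularly at a transversal contact, and can glide along the parts of the boundary that bend towards $M$. These are the projections of the generalized bicharacteristics of \cite{BLR}, although we only use the definition just given. A relatively open set $O\subset\oM$ satisfies the \emph{geometric control condition} (GCC) if there is $\ell>0$ such that every ray of length $\ell$ meets $O$. We write $\{a>0\}$ for $\{x\in\oM:a(x)>0\}$.

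\begin{thm}\label{T1}
Consider the system \eqref{plate}--\eqref{init} with the damping \eqref{Ba}.

A) Suppose that $\Omega\cup\{a>0\}$ satisfies the GCC. Then the system is null controllable in every time $T>0$. In particular, if $\{a>0\}$ satisfies the GCC, this holds for every nonempty open $\Omega$.

B) Let $M$ be the unit disc. If $\overline\Omega\subset M$ and $a$ vanishes near $\pa M$, then the system is not null controllable in any time.
\end{thm}

\begin{remark}
If $a>0$ on $\pa M$, then $\{a>0\}$ satisfies the GCC. So a damping collar of the form \eqref{Ba}, however thin and however weak, makes the plate null controllable from any small ball. The ball may be far from the collar, with no damping in between.
\end{remark}

Next, we consider damping of the lowest order that allows an arbitrary $\Omega$. For $0<r<1$, set
$$\kappa(r)=\log\frac{1+\sqrt{1-r^2}}{r}-\sqrt{1-r^2}>0 .$$

\begin{thm}\label{T2}
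Consider the system \eqref{plate}--\eqref{init} with $B=\rho\Delta^\alpha$, $\rho>0$.

A) Let $\alpha=1/2$. For every nonempty open $\Omega$ there is a constant $C_*=C_*(M,\Omega)$ such that the system is null controllable in every time $T>C_*/\rho$.

B) Let $M$ be the unit disc and $\Omega\subset\{|x|<r\}$, $r<1$. If $\alpha=1/2$, null controllability fails for $T<2\kappa(r)/\rho$. If $0\le\alpha<1/2$, it fails for every $T$.
\end{thm}

The main result is Theorem \ref{T1}A. The two negative statements come from the classical whispering gallery modes, and serve to show that the hypotheses cannot be omitted.

The following heuristic links the two theorems. Observing a wave of spatial frequency $k$ from an arbitrary open set may cost a factor $e^{Kk}$. The damping $\rho\Delta^{1/2}$ reduces such a wave by $e^{-\rho Tk/2}$, which is enough for large $T$. Under the damping \eqref{Ba}, the wave travels at speed $2k$, so the number of its encounters with the damping region is of order $kT$. Since $a$ is $C^1$, only a fraction $o(1)$ survives each encounter. Localized damping therefore acts like $\rho\Delta^{1/2}$ with $\rho$ as large as we please.

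There are two obstacles to turning this into a proof. The operator $B_a$ does not commute with $\Delta$, so the Fourier method is unavailable. Also, a decay rate proportional to $k$ is exactly the rate at which the Lebeau--Robbiano iteration \cite{LR} needs infinite time. We therefore run the iteration with artificial filters in place of the semigroup. These are the Yosida approximations of the semigroup, and the filter of level $k$ uses a time of order $1/k$ only. A maximum principle in the complex plane turns a stationary Carleman estimate into an estimate for the filtered solution. The actual dissipation is used once, to undo all the filters together. This argument is Proposition \ref{P1}. The dissipation it requires is a resolvent bound in parabolic regions, which we prove in Proposition \ref{P3}.

Section 1.1 discusses earlier work. Section 2 reduces the problem to observability and proves the criterion. Theorems \ref{T1} and \ref{T2} are proven in Sections 3 and 4, and a scalar Carleman estimate is proven in the appendix.

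\subsection{Literature review}

The controllability results for structural damping that we know of take $B$ to be a function of the elastic operator. Lasiecka and Triggiani \cite{LT} used controls acting on all of $M$. Miller \cite{Mi1} treated arbitrary open sets for $\alpha\in(1/2,3/2)$, and Theorem \ref{T2}A supplies the lower endpoint of this range. For beams, see \cite{AEI}, which uses the moment method, and Mitra \cite{Mit}, who proves a Carleman estimate for constant damping on the circle. Avdonin and Edward \cite{AE1,AE2} have since studied boundary control of beams, and of plates on product domains and the disc, again with constant $\rho$. For $a=0$, Theorem \ref{T1}A is the interior form of Lebeau's theorem \cite{Le}, and for constant $a>0$ it is contained in \cite{Mi1}.

Localized structural damping has been studied for its decay rates \cite{Te,AHR} and its smoothing effect. Caggio and Dell'Oro \cite{CD} proved Gevrey regularity for a beam. For plates, see \cite{AHT}, where Gevrey regularity of every order $s>5/2$ is recalled for sufficiently large damping regions. Our argument needs order $2$. We know of no earlier null controllability result for a partly undamped plate in which the damping region meets the geometric condition on behalf of the control.

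Non-self-adjoint versions of the Lebeau--Robbiano method are due to L\'eautaud \cite{Lea}, for perturbations of self-adjoint parabolic problems, and to Beauchard and Pravda-Starov \cite{BPS}, for dissipation of strictly higher order than the spectral cost. Duyckaerts and Miller \cite{DM} studied resolvent conditions for self-adjoint parabolic problems. Our iteration is modelled on \cite{LR,Mi2}, and our filters play the part of the Gaussian transform in time used by Robbiano \cite{Ro}. We also borrow the Carleman weight of Fursikov and Imanuvilov \cite{FI}, the escape functions of Morawetz, Ralston and Strauss \cite{MRS}, and the passage from resolvent bounds to observability of Burq and Zworski \cite{BZ}. We obtain the escape function by a duality argument in the spirit of Sullivan \cite{Su}. The use of semiclassical measures up to the boundary goes back to G\'erard and Leichtnam \cite{GL}.

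\section{Free waves and an observability criterion}

Inner products are linear in the first argument, and $\|\cdot\|_\omega$ is the norm of $L^2(\omega)$.

\subsection{Free waves}

In all our cases $B$ is symmetric, nonnegative and bounded from $X^2$ to $X^0$. We use the state $U=(p,v)=(\Delta u,u_t)$ in $\cH=X^0\times X^0$. For $f=0$ the system reads $U'=\cA U$, where
$$\cA(p,v)=(\Delta v,-\Delta p-Bv),\qquad \Dom(\cA)=X^2\times X^2 .$$
We have $\re\ip{\cA U}{U}=-\ip{Bv}{v}\le0$, and $\cA$ has the compact inverse
\begin{equation}\label{inv}
\cA^{-1}(p,v)=\big(-\Delta^{-1}(v+B\Delta^{-1}p),\ \Delta^{-1}p\big).
\end{equation}
So $\cA$ generates a contraction semigroup. We call $U(t)=e^{t\cA}U^0$ a free wave. The map $(p,v)\mapsto(-p,v)$ conjugates $\cA$ to $\cA^*$. By the usual duality, null controllability in time $T$ is therefore equivalent to
\begin{equation}\label{obs}
\|U(T)\|\le C\|v\|_{L^2(\Omega\times(0,T))}\quad\text{for all free waves}.
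\end{equation}
It is convenient to observe the displacement as well. Put $\cC(p,v)=(u|_\Omega,v|_\Omega)\in L^2(\Omega)^2$, where $u=\Delta^{-1}p$, and consider the estimate
\begin{equation}\label{obsC}
\|U(T)\|\le C\|\cC U\|_{L^2(0,T)}\quad\text{for all free waves}.
\end{equation}

\begin{lemma}\label{L1}
If \eqref{obsC} holds at time $T$, then \eqref{obs} holds at time $T+\delta$ for every $\delta>0$.
\end{lemma}
\textbf{Proof:} The operator $E=\delta^{-1}\int_0^\delta e^{t\cA}dt=\delta^{-1}\cA^{-1}(e^{\delta\cA}-1)$ is compact. If $EV=V$, then $e^{t\cA}V=V$ for $0\le t\le\delta$, because the $e^{t\cA}$ are contractions. Hence $\cA V=0$ and $V=0$. Thus $1-E$ is invertible. The free wave $(1-E)U$ has displacement $\delta^{-1}\int_0^\delta(u(t)-u(t+s))\,ds$, so
$$\|\cC(1-E)U\|_{L^2(0,T)}\le C\|v\|_{L^2(\Omega\times(0,T+\delta))}.$$
Apply \eqref{obsC} to this wave, and use $\|U(T+\delta)\|\le\|U(T)\|\le C\|(1-E)U(T)\|$. $\Box$

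\subsection{Filters}

In this subsection, $\cA$ is the generator of any contraction semigroup on a complex Hilbert space $\cH$, and $\cC$ is any bounded operator from $\cH$ to a Hilbert space. We use two hypotheses.

\medskip
\noindent(H) There are $K,k_*\ge1$ such that, for each $k\ge k_*$, some Hilbert norm $\|\cdot\|_k$ on $\cH$ satisfies $\|W\|\le\|W\|_k\le e^{Kk}\|W\|$ and
$$k^{3/2}\|W\|_k\le\|(z-\cA)W\|_k+e^{Kk}\|\cC W\|,\qquad W\in\Dom(\cA),\ z\in\mathbb C,\ |z|\le k^2 .$$

\noindent(S$_\gamma$) There is $\tau_0>0$ such that $(z-\cA)^{-1}$ exists and is uniformly bounded on the set
$$|\im z|\ge\tau_0,\qquad \re z\ge-\gamma|\im z|^{1/2}.$$

\begin{prop}\label{P1}
Assume (H), and (S$_\gamma$) for some $\gamma>0$. Put $R=256(2K+1)$. Then \eqref{obsC} holds for every $T>6R/\gamma$.
\end{prop}

Define
$$\cJ_k=(1-k^{-2}\cA)^{-1},\qquad \Phi_k=\exp\big(Rk(\cJ_k-1)\big).$$
Both operators are averages of the semigroup. Indeed, consider the probability measures on $[0,\infty)$
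$$\theta_k=k^2e^{-k^2t}dt,\qquad \pi_{k,r}=e^{-r}\sum_{j\ge0}\frac{r^j}{j!}\,\theta_k^{*j}.$$
Then $\cJ_k=\int e^{t\cA}d\theta_k$ and $\Phi_k=\int e^{t\cA}d\pi_{k,Rk}$. For $0\le\sigma\le k^2/2$,
\begin{equation}\label{mom}
\int e^{\sigma t}d\theta_k\le1+2\sigma/k^2,\qquad \int e^{\sigma t}d\pi_{k,r}\le e^{2r\sigma/k^2}.
\end{equation}

\begin{lemma}\label{L2}
Assume (H). For each $k\ge k_*$ and $V\in\cH$ there is $r\in[0,2Rk-1]$ such that
$$\|\Phi_kV\|\le\frac{4e^{Kk}}{k}\int\|\cC e^{t\cA}V\|\,d(\theta_k*\pi_{k,r})+e^{-(K+1)k}\|V\| .$$
\end{lemma}
\textbf{Proof:} Let $V\ne0$, and write $m=Rk$, $\cJ=\cJ_k$. The entire function $F(\zeta)=e^{\zeta(\cJ-1)}V$ never vanishes. It satisfies $F(m)=\Phi_kV$ and $\|F(\zeta)\|\le e^{|\zeta|-\re\zeta}\|V\|$. On the disc $|\zeta-m|\le m/16$ we have
\begin{equation}\label{par}
|\zeta|-\re\zeta=\frac{(\im\zeta)^2}{|\zeta|+\re\zeta}\le\frac{|\zeta-m|^2}{m}.
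\end{equation}
Let $\zeta$ be a point of this disc where
$$\psi(\zeta)=\log\|F(\zeta)\|_k^2-4|\zeta-m|^2/m$$
is largest. Then
\begin{equation}\label{max}
\|\Phi_kV\|\le e^{-2|\zeta-m|^2/m}\|F(\zeta)\|_k .
\end{equation}
If $\zeta$ is on the boundary circle, then by \eqref{par} the right side is at most $e^{Kk-m/256}\|V\|=e^{-(K+1)k}\|V\|$, and we are done.

Suppose that $\zeta$ is an interior point. At this point put $w=\ip{F'}{F}_k/\|F\|_k^2$. We have
$$0=\pa_\zeta\psi=w-\frac{4(\bar\zeta-m)}{m},\qquad
0\ge\pa_\zeta\pa_{\bar\zeta}\psi=\frac{\|F'-wF\|_k^2}{\|F\|_k^2}-\frac4m .$$
Let $W=\cJ F(\zeta)$. Since $F'=W-F$, these relations give
$$|w|\le\tfrac14,\qquad \|W-(1+w)F\|_k\le2m^{-1/2}\|F\|_k .$$
In particular $\|F\|_k\le2\|W\|_k$. Now $F=W-k^{-2}\cA W$, so
$$W-(1+w)F=-\frac{1+w}{k^2}(z-\cA)W,\qquad z=\frac{k^2w}{1+w},\quad |z|\le \frac{k^2}3 .$$
It follows that
$$\|(z-\cA)W\|_k\le\frac{16}{3\sqrt R}\,k^{3/2}\|W\|_k\le\tfrac12k^{3/2}\|W\|_k .$$
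By (H), we obtain $\|F(\zeta)\|_k\le4k^{-3/2}e^{Kk}\|\cC\cJ F(\zeta)\|$. Insert this in \eqref{max}, expand $e^{\zeta\cJ}$, and use \eqref{par}:
$$\|\Phi_kV\|\le4k^{-3/2}e^{Kk}\,e^{-|\zeta|}\sum_{j\ge0}\frac{|\zeta|^j}{j!}\|\cC\cJ^{j+1}V\| .$$
This proves the lemma with $r=|\zeta|$. $\Box$

\medskip
The next lemma undoes the filters.

\begin{lemma}\label{L3}
Assume (S$_\gamma$) and $\gamma T>6R$. There is a constant $C_0$ such that, for all $k\ge1$, $N\ge0$ and $V\in\cH$,
$$\|e^{T\cA}V\|\le C_0\|\Phi_k\Phi_{2k}\cdots\Phi_{2^Nk}V\| .$$
\end{lemma}
\textbf{Proof:} Let $\Gamma$ be the boundary of the union of $\{\re z\ge1/2\}$ and the set in (S$_\gamma$), oriented upwards. The resolvent is bounded on $\Gamma$ and to its right. For $G$ holomorphic near $\{\re z\le1/2\}$ and bounded on this half-plane, set
$$I(G)=\frac1{2\pi i}\int_\Gamma e^{Tz}G(z)(z-\cA)^{-1}dz .$$
Deforming the contour in the Laplace inversion formula gives $I(1)=e^{T\cA}$, first on $\Dom(\cA^2)$ and then on $\cH$. Closing the contour to the left gives $\int_\Gamma e^{Tz}G(z)(k^2-z)^{-1}dz=0$. So, by the resolvent identity,
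$$I(G)\cJ_k=I\Big(\frac{k^2}{k^2-z}G\Big),\qquad\text{and hence}\qquad I(G)\Phi_k=I\Big(\exp\Big(\frac{Rkz}{k^2-z}\Big)G\Big).$$
With $k_j=2^jk$, we conclude that
$$e^{T\cA}=I(G_N)\,\Phi_{k_0}\cdots\Phi_{k_N},\qquad G_N(z)=\exp\Big(-R\sum_{j=0}^N\frac{k_jz}{k_j^2-z}\Big).$$
For $\re z\le1/2$ we have $|k_j^2-z|\ge\max(|z|,k_j^2/2)$. Splitting the sum at $k_j=\sqrt{2|z|}$ gives
$$\log|G_N(z)|\le R\sum_{j\ge0}\min(k_j,2|z|/k_j)\le6R\sqrt{|z|}.$$
Thus $\|I(G_N)\|\le C\int_\Gamma e^{T\re z+6R\sqrt{|z|}}|dz|$. The integral is finite because $\gamma T>6R$, and it does not depend on $k$ or $N$. $\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{P1}:} Let $U(t)=e^{t\cA}U^0$. Fix $k\ge k_*$ and $N$. Put $k_j=2^jk$, $V_{N+1}=U^0$, and $V_j=\Phi_{k_j}V_{j+1}$ for $0\le j\le N$. Lemma \ref{L2} gives
$$\|V_j\|\le\frac{4e^{Kk_j}}{k_j}\int\|\cC U(t)\|\,d\mu_j+e^{-(K+1)k_j}\|V_{j+1}\|,$$
where, for some $r_j\le2Rk_j-1$,
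$$\mu_j=\theta_{k_j}*\pi_{k_j,r_j}*\pi_{k_{j+1},Rk_{j+1}}*\dots*\pi_{k_N,Rk_N}.$$
The probability measure $\mu_j$ has density at most $k_j^2$. By \eqref{mom} with $\sigma=k^2/2$,
$$\mu_j((T,\infty))\le\exp\Big(-\sigma T+4R\sigma\sum_{i\ge0}k_i^{-1}\Big)=e^{4Rk-k^2T/2}.$$
On $(0,T)$ we use the Cauchy--Schwarz inequality, and for $t>T$ we use $\|U(t)\|\le\|U(T)\|$. This yields $\int\|\cC U\|\,d\mu_j\le k_j\mathcal O$, with
$$\mathcal O=\|\cC U\|_{L^2(0,T)}+\|\cC\|\,e^{4Rk-k^2T/2}\|U(T)\| .$$
Since $k_0+\dots+k_{j-1}=k_j-k$, iteration gives
$$\|V_0\|\le4e^{(K+1)k}\,\mathcal O\sum_{j=0}^Ne^{-k_j}+e^{-(K+1)(k_{N+1}-k)}\|U^0\| .$$
By Lemma \ref{L3}, $\|U(T)\|\le C_0\|V_0\|$. Letting $N\to\infty$, we get
$$\|U(T)\|\le4C_0e^{(K+1)k}\Big(\|\cC U\|_{L^2(0,T)}+\|\cC\|\,e^{4Rk-k^2T/2}\|U(T)\|\Big).$$
As $C_0$ is independent of $k$, the last term is absorbed on the left when $k$ is large. $\Box$

\section{Proof of Theorem \ref{T1}}

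In this section $B=B_a$ is given by \eqref{Ba}, and $\cA,\cC$ are as in Section 2.1. We first verify (H), which needs no geometric condition, and then turn to (S$_\gamma$).

\subsection{The stationary Carleman estimate}

Fix an open ball $\Omega_0$ with closure in $\Omega\cap M$.

\begin{lemma}\label{L4}
There are $\phi\in C^\infty(\oM)$ with $\phi\ge1$, and $\ep,s_0,C>0$, such that
$$s^{3/2}\|e^{s\phi}y\|+s^{1/2}\|e^{s\phi}\nabla y\|\le C\|e^{s\phi}(\Delta+q)y\|+Cs^{3/2}\|e^{s\phi}y\|_{\Omega_0}$$
for all $s\ge s_0$, all $y\in X^2$, and all complex $q$ with $\|q\|_{C^1(\oM)}\le\ep s^2$.
\end{lemma}
This is the estimate of \cite{FI} with a large, slowly varying potential included in the principal part. We prove it in the appendix.

\begin{prop}\label{P2}
For the damping \eqref{Ba} and any nonempty open $\Omega$, hypothesis (H) holds.
\end{prop}
\textbf{Proof:} Put $s=Ak$ and $\|W\|_k=\|e^{s\phi}W\|$, where the large constant $A$ will be fixed below. The constants $C$ do not depend on $A$. Let $W=(p,v)\in\Dom(\cA)$, $|z|\le k^2$, and $F=(F_1,F_2)=(z-\cA)W$. Then
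$$zW+\mathcal N(a)\Delta W=F+(0,\nabla a\cdot\nabla v),\qquad \mathcal N(a)=\begin{pmatrix}0&-1\\1&a\end{pmatrix}.$$
Let $a_s$ be a mollification of $a$ at scale $1/s$. On $\oM$ we have $|a_s-a|\le C/s$, $|\nabla a_s|\le C$ and $|\nabla^2a_s|\le Cs$. For large $s$, the values of $a_s$ on $\oM$ lie in a fixed compact subset of $[0,2)$. The eigenvalues $r_\pm=(a_s\pm i\sqrt{4-a_s^2})/2$ of $\mathcal N(a_s)$ are then uniformly separated, and
$$\mathcal N(a_s)=S\begin{pmatrix}r_+&0\\0&r_-\end{pmatrix}S^{-1},\qquad S=\begin{pmatrix}-1&-1\\r_+&r_-\end{pmatrix}.$$
The matrices $S^{\pm1}$ are bounded in $C^1$, with second derivatives $O(s)$.

Set $Y=(y_+,y_-)=S^{-1}W\in X^2\times X^2$. Since $\Delta v=zp-F_1$, we have $|(a_s-a)\Delta v|\le C(s|W|+|F|)$. Hence, pointwise,
$$|(\Delta+z/r_\pm)y_\pm|\le C(|F|+|\nabla Y|+s|Y|).$$
If $A$ is large, then $\|z/r_\pm\|_{C^1}\le Ck^2\le\ep s^2$, and Lemma \ref{L4} applies to $y_\pm$. For large $s$ the terms $|\nabla Y|+s|Y|$ are absorbed, and we obtain
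\begin{equation}\label{carl}
s^{3/2}\|e^{s\phi}W\|+s^{1/2}\|e^{s\phi}\nabla W\|\le C\|e^{s\phi}F\|+e^{Cs}\big(\|p\|_{\Omega_0}+\|v\|_{\Omega_0}\big).
\end{equation}
Let $u=\Delta^{-1}p$. By interpolation in $\Omega_0$ and elliptic regularity,
$$\|p\|_{\Omega_0}\le C\|u\|_{\Omega_0}^{1/3}\|u\|_{H^3(M)}^{2/3}\le C\|u\|_\Omega^{1/3}\|p\|_{H^1(M)}^{2/3}.$$
So $e^{Cs}\|p\|_{\Omega_0}\le\|p\|_{H^1(M)}+e^{C's}\|u\|_\Omega$. The term $\|p\|_{H^1(M)}$ is absorbed in \eqref{carl}, and we are left with
$$A^{3/2}k^{3/2}\|W\|_k\le C\|F\|_k+e^{CAk}\|\cC W\| .$$
Taking $A^{3/2}\ge C$ gives (H). $\Box$

\subsection{An escape function}

Let $O\subset\oM$ be relatively open and satisfy the GCC. Fix $\gamma>0$, and put
$$Z=(\oM\setminus O)\times S^{d-1}.$$
Extend $n$ to a smooth vector field on $\bR^d$ with $|n|\le1$. By a \emph{symbol} we mean a real polynomial $g(x,\xi)$ in $\xi\in\bR^d$ with smooth coefficients. For $x\in\pa M$, write $\xi=\xi'+\xi_nn$ with $\xi'$ tangential. Division by $|\xi|^2-1$, viewed as a polynomial in $\xi_n$, leaves a remainder
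$$g_0(x,\xi')+g_1(x,\xi')\,\xi_n .$$
For $|\xi|=1$ we have
\begin{equation}\label{g1}
g_1(x,\xi')=\frac12\int_{-1}^1(n\cdot\nabla_\xi g)(x,\xi'+t\xi_nn)\,dt .
\end{equation}

\begin{lemma}\label{L5}
There are an integer $m\ge1$, a constant $c>0$, and a symbol $g$ of degree at most $2m+1$ such that

(i) $g>0$ and $\xi\cdot\nabla_xg>\gamma g$ on $Z$;

(ii) $g_0$ and $g_1$ have degree at most $2m$, and $g_0,g_1\ge c(1+|\xi'|)^{2m}$ for all $x\in\pa M$ and all $\xi'$.
\end{lemma}
\textbf{Proof:} We claim that some symbol $q$ satisfies
\begin{equation}\label{esc}
\xi\cdot\nabla_xq>0\ \text{ on }Z,\qquad q_1>0\ \text{ on }\pa M\times S^{d-1}.
\end{equation}
Suppose not. The pairs $(\xi\cdot\nabla_xq,q_1)$ then form a subspace of $C(Z)\times C(\pa M\times S^{d-1})$ which misses the open cone of positive pairs. By the Hahn--Banach theorem, this subspace is annihilated by a nonzero pair of nonnegative measures. Using \eqref{g1}, we get nonnegative measures $\mu$ on $Z$ and $\nu$ on $\pa M\times\{|\xi|\le1\}$, of total mass one after normalization, with
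$$\int\xi\cdot\nabla_xq\,d\mu+\int n\cdot\nabla_\xi q\,d\nu=0 .$$
This holds for all symbols, and by density for all $q\in C^1(\bR^{2d})$.

Choose a Borel version $\theta\in[0,1]$ of $d\mu/d(\mu+\nu)$, with $\theta=0$ outside $Z$ and $\theta=1$ on $Z\cap\{x\in M\}$. Then $\mu+\nu$ is a stationary solution of the continuity equation for the bounded field $(\theta\xi,(1-\theta)n)$. The superposition principle \cite[Theorem 8.2.1]{AGS} states that a weakly continuous probability solution of such an equation on $[0,S]$ is the family of time marginals of a measure on absolutely continuous integral curves. So for every $S$ there is a curve $(x(s),\xi(s))$, $0\le s\le S$, in the support of $\mu+\nu$, with
$$x'=\theta\xi,\qquad \xi'=(1-\theta)n(x)\quad\text{a.e.}$$
(In this display only, primes denote derivatives in $s$.) Along the curve, $\theta<1$ implies $x\in\pa M$, and $\theta>0$ implies $(x,\xi)\in Z$.

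Put $t(s)=\int_0^s\theta$. Since $\frac d{ds}(\xi\cdot n(x))\ge1-C\theta$ and $|\xi\cdot n|\le1$, we have $t(S)\ge(S-2)/C$. The point $x$ is a Lipschitz function of $t$. For a.e.\ $t$ its velocity is $\xi$, and $(x,\xi)\in Z$. Its acceleration is $n(x)\varpi$, where $\varpi$ is the image of $(1-\theta)\,ds$ under $s\mapsto t(s)$. We have found arbitrarily long rays in the closed set $\oM\setminus O$. This contradicts the GCC and proves \eqref{esc}.

Adding a constant, we may assume $q>0$ on $\oM\times S^{d-1}$. For large $N$, the symbol $g=q^N$ satisfies (i). On $\pa M\times S^{d-1}$ put $q_\pm=q_0\pm q_1\xi_n>0$. Then
$$g_0=\tfrac12(q_+^N+q_-^N)>0,\qquad g_1=q_1\sum_{j=0}^{N-1}q_+^jq_-^{N-1-j}>0 .$$
By continuity, there is $\varrho>1$ such that $g_0,g_1>0$ for $|\xi'|\le\varrho^2$. Now add to $g$ the symbol
$$\varrho^{-2m}(1+\xi\cdot n)\big(|\xi|^2-(\xi\cdot n)^2\big)^m,\qquad 2m>\deg g .$$
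As $m\to\infty$, this term and its $x$-gradient tend to zero uniformly on $Z$, so (i) persists. It adds $(|\xi'|/\varrho)^{2m}$ to both $g_0$ and $g_1$. For $|\xi'|\ge\varrho^2$ this quantity is at least $|\xi'|^m$, so for large $m$ it exceeds twice the absolute values of the old $g_0,g_1$. This gives (ii). $\Box$

\medskip
For $0<h\le1$, let $D=-i\nabla$ and
$$L=h^2\Delta,\qquad P=g(x,hD),\qquad Q=Pe^{1-L}.$$
We write $H^j_h$ for the Sobolev spaces normed with $hD$ in place of $D$. The Dirichlet heat kernel $\mathsf k_t$ of a smooth bounded domain satisfies, for every multi-index $\mathbf j$,
\begin{equation}\label{heat}
|\pa_x^{\mathbf j}\mathsf k_t(x,\tilde x)|\le C_{\mathbf j}\,t^{-(d+|\mathbf j|)/2}e^{-c_{\mathbf j}|x-\tilde x|^2/t},\qquad 0<t\le1;
\end{equation}
see \cite{EI}. Hence the kernel of $Q$ is bounded by $Ch^{-d}e^{-c|x-\tilde x|^2/h^2}$. In particular, $Q$ is bounded on $L^2(M)$ uniformly in $h$.

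\begin{lemma}\label{L6}
Let $h\to0$ along a sequence. Suppose that $y=y_h\in X^2$ satisfies $\|y\|\to1$ and $\|(L-1)y\|=o(h^{1/2})$, and that $y\to0$ in $L^2$ on compact subsets of $O$. Then, along a subsequence,
$$\liminf\big(h^{-1}\im\ip{QLy}{Qy}-\gamma\|Qy\|^2\big)>0 .$$
\end{lemma}
\textbf{Proof:} Put $w=e^{1-L}y$. This function is smooth on $\oM$ and vanishes on $\pa M$. By the spectral theorem $\|w-y\|\to0$. By \eqref{heat}, for every $j$,
$$\|w\|_{H^j_h}=O(1),\qquad \|(L-1)w\|_{H^j_h}=o(h^{1/2}).$$
Recall the trace inequality $\|F\|_{L^2(\pa M)}\le Ch^{-1/2}\|F\|_{H^1_h(M)}$. It shows that every $(hD)^{\mathbf j}(L-1)w$ is $o(1)$ in $L^2(\pa M)$.

Let $P'=(\xi\cdot\nabla_xg)(x,hD)$. As differential operators, $[P,L]=2ihP'+O(h^2)$. Since $QLy=PLw$, Green's formula gives
\begin{equation}\label{green}
h^{-1}\im\ip{QLy}{Qy}=2\re\ip{P'w}{Pw}+\re\int_{\pa M}(hD_nPw)\,\overline{Pw}+O(h).
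\end{equation}

We first treat the boundary term. Let $\beta=hD_nw|_{\pa M}$. In boundary normal coordinates, $L-1$ is monic of degree two in $hD_n$. Dividing $P$ and $hD_nP$ by it, and using $w|_{\pa M}=0$, we find
$$Pw|_{\pa M}=P_1\beta+o(1),\qquad hD_nPw|_{\pa M}=P_0\beta+o(1)\qquad\text{in }L^2(\pa M).$$
Here $P_0,P_1$ are tangential semiclassical differential operators with principal symbols $g_0,g_1$, because the remainder of $\xi_ng$ is $(1-|\xi'|^2)g_1+g_0\xi_n$. Each commutation in the division produces a factor $h$ and lowers the order by one. So the remaining terms of $P_0,P_1$ carry a factor $h$ and have order at most $2m$. By Lemma \ref{L5}(ii) and G\aa rding's inequality on $\pa M$,
\begin{equation}\label{flux}
\re\int_{\pa M}(hD_nPw)\,\overline{Pw}\ge c\|\beta\|^2_{H^{2m}_h(\pa M)}-o(1).
\end{equation}
The left side of \eqref{green} equals $h^{-1}\im\ip{Q(L-1)y}{Qy}=o(h^{-1/2})$. Hence $\|\beta\|_{H^{2m}_h}=o(h^{-1/4})$. By the same division, the traces of $(hD)^{\mathbf j}w$ are $o(h^{-1/4})$ in $L^2(\pa M)$ for $|\mathbf j|\le2m+1$.

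We now pass to the limit in the interior term. Let an underline denote extension by zero to $\bR^d$. By the jump formula and the trace inequality,
$$\|hD\underline F-\underline{hDF}\|_{H^{-1}_h(\bR^d)}\le Ch^{1/2}\|F\|_{L^2(\pa M)}.$$
Thus, for $\chi\in C_c^\infty(\bR^d)$ and $|\mathbf j|\le2m+1$,
$$\chi(hD)\,\underline{(hD)^{\mathbf j}w}=\chi(hD)(hD)^{\mathbf j}\underline w+o(1)\quad\text{in }L^2(\bR^d).$$
Moreover $\underline{(hD)^{\mathbf j}w}$ is bounded in $H^{1/4}_h(\bR^d)$. So the error made by inserting $\chi(hD)$ is uniformly small when $0\le\chi\le1$ and $\chi=1$ on a large ball. Pass to a subsequence along which $\underline w$ has a semiclassical measure $\mu$ \cite[Chapter 5]{Zw}. It follows that
$$\ip{q(x,hD)w}{\tilde q(x,hD)w}_{L^2(M)}\to\int q\,\tilde q\,d\mu$$
for all symbols $q,\tilde q$ of degree at most $2m+1$. Take $q=\tilde q$ equal to $1$, to $|\xi|^2-1$, and to cutoff functions of $x$. This shows that $\mu$ is a probability measure carried by $Z$. By \eqref{green}, \eqref{flux} and Lemma \ref{L5}(i), the lower limit in the statement is at least
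$$\int_Zg\,(2\xi\cdot\nabla_xg-\gamma g)\,d\mu>0.\qquad\Box$$

\subsection{The resolvent estimate}

\begin{prop}\label{P3}
Let $a$ be as in \eqref{Ba}. Let $\omega\subset\oM$ be relatively open, possibly empty, and suppose that $O=\omega\cup\{a>0\}$ satisfies the GCC. For every $\gamma>0$ there are $C,\tau_0>0$ such that
$$\|W\|\le C|\tau|^{-1/2}\|(\sigma+i\tau-\cA)W\|+C\|v\|_\omega$$
for all $W=(p,v)\in\Dom(\cA)$ and all real $\sigma,\tau$ with $|\tau|\ge\tau_0$, $|\sigma|\le\gamma|\tau|^{1/2}$.
\end{prop}
\textbf{Proof:} Let $Q$ be the operator of Section 3.2 for this $O$ and $\gamma$, and let $b=\sqrt a$. As $a\ge0$ on $\bR^d$, its gradient vanishes wherever $a$ does. So, given $\ep>0$, there is $\delta>0$ such that $|\nabla a|\le\ep^2$ within distance $\delta$ of $\{x\in\oM:a(x)\le\delta\}$. Distinguishing the cases $a(x)\le\delta$ and $a(x)>\delta$, we get on $\oM$
\begin{equation}\label{flat}
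|\nabla a|\le\ep^2+C_\ep b,\qquad |b(x)-b(\tilde x)|\le\ep|x-\tilde x|^{1/2}+C_\ep|x-\tilde x| .
\end{equation}
The second inequality, the kernel bound for $Q$, and Schur's test give
\begin{equation}\label{comm}
\|[Q,b]\|=o(h^{1/2}).
\end{equation}

Suppose that the proposition fails. By complex conjugation we may assume that it fails along a sequence with $\tau=h^{-2}\to+\infty$. Put $\zeta=1-ih^2\sigma$, so that $|\zeta-1|\le\gamma h$. We obtain a sequence $W$ with $\|W\|^2=1/2$, $\|v\|_\omega\to0$, and
\begin{equation}\label{sys}
i\zeta p-Lv=o(h),\qquad i\zeta v+Lp+h^2Bv=o(h).
\end{equation}
Here and below, remainders are measured in $L^2(M)$.

The first step is to simplify the damping term. The first equation shows that $Lv$, and hence $h\nabla v$, is bounded. Pair the equations with $p$ and $v$ respectively, add, and take real parts. This gives $\|b\,h\nabla v\|^2=O(h)$. By \eqref{flat}, $\nabla a\cdot h\nabla v=o(1)$. Therefore
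$$h^2Bv=aLv-h\nabla a\cdot h\nabla v=i\zeta ap+o(h),$$
and \eqref{sys} becomes
\begin{equation}\label{sys2}
Lv=i\zeta p+o(h),\qquad Lp=-i\zeta(v+ap)+o(h).
\end{equation}
In particular, $Lp$ and $h\nabla p$ are bounded.

The second step is to show that
\begin{equation}\label{small}
\|bp\|=O(h^{1/2}),\qquad \|ap\|=o(h^{1/2}).
\end{equation}
For a fixed real $\chi\in C^1(\oM)$, the equations \eqref{sys2} imply
$$\int\chi a|p|^2=-\re\frac{\ip{Lp}{\chi p}+\ip{Lv}{\chi v}}{i\zeta}+o(h),\qquad\text{where }\ \frac1{i\zeta}=-i+O(h).$$
For $\chi=1$ the numerator is real and bounded, which gives the first bound in \eqref{small}. By \eqref{flat}, it follows that $p\nabla a=o(1)$. For $\chi=a$ the numerator is $o(1)$, because $ap$ and $aLv$ are $o(1)$. Its imaginary part is
$$h\im\int\big(\bar p\,\nabla a\cdot h\nabla p+\bar v\,\nabla a\cdot h\nabla v\big)=o(h).$$
This gives the second bound.

The third step is to isolate the propagating part of $W$. Put $y=v+ip$ and $y_-=v-ip$, so that $\|y\|^2+\|y_-\|^2=1$. From \eqref{sys2} and \eqref{small},
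\begin{equation}\label{y}
(L-\zeta)y=ap+o(h),\qquad (L+\zeta)y_-=-ap+o(h).
\end{equation}
Since $L\ge0$ and $\re\zeta=1$, we get $y_-=o(h^{1/2})$. Thus $\|y\|\to1$, and also $(L-1)y=o(h^{1/2})$. As $y=2v-y_-=2ip+y_-$, we have $\|y\|_\omega\to0$ and $\|by\|\to0$. So $y$ satisfies the hypotheses of Lemma \ref{L6}.

Finally, we use the sign of the damping. By \eqref{comm}, \eqref{small}, and $by=2ibp+o(h^{1/2})$,
$$\ip{Q(ap)}{Qy}=\ip{Q(bp)}{Q(by)}+o(h)=-2i\|Q(bp)\|^2+o(h).$$
The first equation in \eqref{y} now gives
$$\im\ip{QLy}{Qy}=(\im\zeta)\|Qy\|^2-2\|Q(bp)\|^2+o(h)\le\gamma h\|Qy\|^2+o(h).$$
This contradicts Lemma \ref{L6}. $\Box$

\subsection{Completion of the proof}

\noindent\textbf{Proof of part A.}

Suppose first that $\{a>0\}$ satisfies the GCC. Apply Proposition \ref{P3} with $\omega=\emptyset$. Since $\cA$ has compact resolvent, $(z-\cA)^{-1}$ exists and is bounded in the region described there. To the right of that region, $\|(z-\cA)^{-1}\|\le1/\re z$. So (S$_\gamma$) holds for every $\gamma>0$. Propositions \ref{P1} and \ref{P2} give \eqref{obsC} for every $T>0$, and Lemma \ref{L1} gives \eqref{obs} for every $T>0$.

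In the general case we compare with a plate that is also damped in $\Omega$. Choose $c\in C^\infty(\bR^d)$ with $c\ge0$ and $\{x\in\oM:c(x)>0\}=\Omega$, so small that $a+c<2$ near $\oM$. After a cutoff away from $\oM$, the coefficient $a+c$ satisfies \eqref{Ba}. Let $\tilde\cA$ be the corresponding generator. By the case just proven, its free waves satisfy \eqref{obs}. Since $c$ and $\nabla c$ vanish on $\oM\setminus\Omega$, we have $|\ip{v}{B_c\Delta^{-1}F}|\le C\|v\|_\Omega\|F\|$ for $F\in X^0$. That is,
\begin{equation}\label{Bc}
\|\Delta^{-1}B_cv\|\le C\|v\|_\Omega,\qquad v\in X^2 .
\end{equation}

Let $U=(p,v)$ be a free wave for $\cA$. By density we may assume $U^0\in\Dom(\cA)$. Put $Y=\tilde\cA^{-1}U$. By \eqref{inv}, the second component of $Y$ is $u$, and
$$Y'=\tilde\cA Y-(\Delta^{-1}B_cv,0),\qquad \cA^{-1}U=Y+(\Delta^{-1}B_cu,0).$$
By Duhamel's formula and \eqref{Bc}, on $[0,T]$ the function $Y$ differs from a free wave for $\tilde\cA$ by at most $C\|v\|_{L^2(\Omega\times(0,T))}$. Applying \eqref{obs} to that wave, we obtain
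\begin{equation}\label{weak}
\|\cA^{-1}U(T)\|\le C\|Y(T)\|\le C\|\cC U\|_{L^2(0,T)}.
\end{equation}

It remains to remove $\cA^{-1}$. Proposition \ref{P3} with $\omega=\Omega$ and $\sigma=0$ gives, for all real $\tau$ and $W=(W_1,W_2)\in\Dom(\cA)$,
$$\|W\|\le C(1+|\tau|)^{-1/2}\big(\|(i\tau-\cA)W\|+\|W\|\big)+C\|W_2\|_\Omega .$$
Let $\chi\in C_c^\infty(T,2T)$, and take for $W$ the Fourier transform in time of $\chi U$. Since $(\pa_t-\cA)(\chi U)=\chi'U$, we get for $r\le0$, in the norms of $H^r(\bR;\cH)$,
$$\|\chi U\|_{H^r}\le C\big(\|\chi'U\|_{H^{r-1/2}}+\|\chi U\|_{H^{r-1/2}}+\|\cC U\|_{L^2(T,2T)}\big).$$
Also, $\chi U=(\chi\cA^{-1}U)'-\chi'\cA^{-1}U$ gives $\|\chi U\|_{H^{-1}}\le C\|\cA^{-1}U(T)\|$. Both bounds hold for every $\chi$, with constants depending on $\chi$. Fix $\chi\ne0$, use the first bound with $r=0$ and then with $r=-1/2$, and finish with the second bound and \eqref{weak}. The result is
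$$\|U(2T)\|\le C\|\chi U\|_{L^2(\bR;\cH)}\le C\|\cC U\|_{L^2(0,2T)}.$$
As $T$ is arbitrary, Lemma \ref{L1} completes the proof of part A.

\medskip
\noindent\textbf{Proof of part B.}

Let $j_l$ be the first positive zero of the Bessel function $J_l$. Let $\varphi_l$ be the normalized Dirichlet eigenfunction proportional to $J_l(j_l|x|)e^{il\arg x}$, with eigenvalue $\lambda_l=j_l^2$. We recall from \cite[\S\S10.14, 10.21, 10.22]{NIST} that $j_l/l\to1$, that $|J_l(lr)|\le e^{-l\kappa(r)}$ for $0<r<1$, and that
$$\int_0^1J_l(j_lr)^2\,r\,dr=\tfrac12J_l'(j_l)^2\asymp l^{-4/3}.$$
Since $\kappa$ is continuous and decreasing, for each $r<1$ we have
\begin{equation}\label{wg}
\|\varphi_l\|_{\{|x|<r\}}\le e^{-(\kappa(r)-o(1))l},\qquad l\to\infty .
\end{equation}
Hence $\|\varphi_l\|_\Omega\to0$. By interior elliptic regularity, also $\|B_a\varphi_l\|\to0$. The function $U_l(t)=e^{i\lambda_lt}(\varphi_l,i\varphi_l)$ satisfies $\|U_l'-\cA U_l\|=\|B_a\varphi_l\|$. So on $[0,T]$ it is within $o(1)$ of a free wave. The norm of this wave at time $T$ tends to $\sqrt2$, while its observation tends to zero. Thus \eqref{obs} fails. $\Box$

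\section{Damping of order $1/2$. The proof of Theorem \ref{T2}}

\noindent\textbf{Proof of part A.}

We apply Proposition \ref{P1} with $B=\rho\Delta^{1/2}$. On the pair of coefficients of an eigenfunction of $\Delta$ with eigenvalue $\lambda$, the generator acts as the matrix
$$\cA_\lambda=\begin{pmatrix}0&\lambda\\-\lambda&-\rho\sqrt\lambda\end{pmatrix}.$$
For large $\lambda$, its eigenvalues are $-\frac\rho2\sqrt\lambda\pm i(\lambda+O(1))$. As $\lambda\to\infty$, the matrix $\lambda^{-1}\cA_\lambda$ tends to a matrix with distinct eigenvalues. So, apart from finitely many $\lambda$, the $\cA_\lambda$ are diagonalized by matrices that are uniformly bounded together with their inverses. This proves (S$_\gamma$) with $\gamma=\rho/4$.

To check (H), let $\Pi$ be the spectral projector of $\Delta$ on $[0,4k^2]$, acting on each component. The spectral inequality of \cite{LR,LZ} states that $\|\Pi w\|\le e^{Ck}\|\Pi w\|_\Omega$ for $k\ge1$, with $C=C(M,\Omega)$. Apply it to $u$ and $v$, and use $\|\Pi p\|\le4k^2\|\Pi u\|$. We find $K_1=K_1(M,\Omega)>0$ with
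$$\|\Pi W\|\le e^{K_1k}\big(\|\cC W\|+\|(1-\Pi)W\|\big).$$
Define
$$\|W\|_k^2=\|\Pi W\|^2+e^{2K_1k}\|(1-\Pi)W\|^2 .$$
Let $k$ be large, $\lambda>4k^2$ and $|z|\le k^2$. Then the smallest singular value of $z-\cA_\lambda$ is at least $\lambda-\rho\sqrt\lambda-k^2\ge k^2$. Therefore
$$\|W\|_k\le e^{K_1k}\|\cC W\|+2e^{K_1k}\|(1-\Pi)W\|\le e^{K_1k}\|\cC W\|+2k^{-2}\|(z-\cA)W\|_k .$$
This gives (H) with $K=K_1+1$, and only $k_*$ depends on $\rho$. By Proposition \ref{P1} and Lemma \ref{L1}, the system is null controllable for $T>24R/\rho$, where $R=256(2K+1)$.

\medskip
\noindent\textbf{Proof of part B.}

Let $\varphi_l,\lambda_l$ be as above, and let $z$ solve $z^2+\rho\lambda_l^\alpha z+\lambda_l^2=0$. For large $l$ we have $|z|=\lambda_l$ and $\re z=-\rho\lambda_l^\alpha/2$. Apply \eqref{obs} to $u=e^{zt}\varphi_l$, and use \eqref{wg}:
$$e^{-\rho T\lambda_l^\alpha/2}\le Ce^{-(\kappa(r)-o(1))l}.$$
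Since $\lambda_l\sim l^2$, this is impossible for $\alpha<1/2$. For $\alpha=1/2$ it forces $T\ge2\kappa(r)/\rho$. $\Box$

\section{Conclusion}

For a hinged plate with subcritical $C^1$ structural damping, it is enough for null controllability that the control region and the damping region satisfy the geometric control condition together. For the damping $\rho\Delta^\alpha$, the value $\alpha=1/2$ is the smallest that gives null controllability, in some time, from every nonempty open subset of every smooth domain.

Several questions remain. The bound $a<2$ was used only to diagonalize $\mathcal N(a)$ in Proposition \ref{P2}, and we have not treated coefficients that reach the critical value $2$. Discontinuous damping is not covered either; there the heuristic of the introduction suggests that a minimal time may appear. We have not estimated the cost of control as $T\to0$, which would require the dependence on $\gamma$ in Proposition \ref{P3}. Finally, Theorem \ref{T1}B shows that the geometric condition cannot simply be dropped, but we do not claim that it is necessary in every domain.

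\section{Appendix}

\textbf{Proof of Lemma \ref{L4}:} By \cite[Lemma 1.1]{FI} (see \cite[Lemma 2.68]{Co} for the smooth version), there is $\eta\in C^\infty(\oM)$ with $\eta>0$ in $M$, $\eta=0$ on $\pa M$, and $\nabla\eta\ne0$ on $\oM\setminus\Omega_0$. Let $\phi=e^{\lambda\eta}$ with $\lambda\ge1$, and $w=e^{s\phi}y$. Then $e^{s\phi}(\Delta+q)y=P_+w+P_-w$, where
$$P_+=\Delta-s^2|\nabla\phi|^2+\re q,\qquad P_-=2s\nabla\phi\cdot\nabla+s\dv\nabla\phi+i\im q .$$
We write $\mathcal E$ for any quantity bounded in absolute value by $C_\lambda(\ep+s^{-1})(s^3\|w\|^2+s\|\nabla w\|^2)$. Since $w=0$ on $\pa M$, integration by parts gives
$$\re\ip{P_+w}{P_-w}=2s\int\phi''(\nabla w,\nabla\bar w)+2s^3\int\phi''(\nabla\phi,\nabla\phi)|w|^2+s\int_{\pa M}\pa_n\phi\,|\pa_nw|^2+\mathcal E .$$
The terms that contain $q$ are
$$-s\int(\nabla\phi\cdot\nabla\re q)\,|w|^2\qquad\text{and}\qquad \im\int\bar w\,\nabla w\cdot\nabla\im q ,$$
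and both are included in $\mathcal E$. The boundary term is nonnegative, because $n$ points inward. Using $\phi''=\lambda^2\phi\,\nabla\eta\otimes\nabla\eta+\lambda\phi\,\eta''$, we get
$$\re\ip{P_+w}{P_-w}\ge-C_1s\lambda\int\phi|\nabla w|^2+s^3\int\big(2\lambda^4|\nabla\eta|^4-C_1\lambda^3\big)\phi^3|w|^2+\mathcal E,$$
with $C_1$ independent of $\lambda$. Next,
$$s\lambda\int\phi|\nabla w|^2=s\lambda\re\ip{P_+w}{\phi w}+s^3\lambda^3\int|\nabla\eta|^2\phi^3|w|^2+\mathcal E,$$
and $(C_1+1)s\lambda|\ip{P_+w}{\phi w}|\le\frac12\|P_+w\|^2+\mathcal E$. Combining these relations,
\begin{align*}
\tfrac12\|P_+w+P_-w\|^2&\ge\tfrac12\|P_+w\|^2+\re\ip{P_+w}{P_-w}\\
&\ge s\lambda\int\phi|\nabla w|^2+s^3\int\big(2\lambda^4|\nabla\eta|^4-C_2\lambda^3\big)\phi^3|w|^2+\mathcal E,
\end{align*}
with $C_2$ independent of $\lambda$. Fix $\lambda$ so that $2\lambda^4|\nabla\eta|^4-C_2\lambda^3\ge1$ outside $\Omega_0$. Then choose $\ep$ small and $s_0$ large to absorb $\mathcal E$. We obtain
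$$s^3\|w\|^2+s\|\nabla w\|^2\le C\|P_+w+P_-w\|^2+Cs^3\|w\|^2_{\Omega_0}.$$
The lemma follows, since $e^{s\phi}\nabla y=\nabla w-sw\nabla\phi$. $\Box$

\end{document}
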